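# An Approximation Scheme for Robust Combinatorial Optimization under Correlated Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust combinatorial problems whose cost vector ranges over an ellipsoid of non-negative scenarios, with arbitrary rank and correlations. The center of the ellipsoid yields a 2-approximation. We give a deterministic polynomial time approximation scheme whenever the feasible solutions are the common bases of two matroids given by independence oracles. This covers the shortest path, spanning tree and assignment problems. For paths and trees the running time is $n^{O(1/\varepsilon^2)}$, and under the Exponential Time Hypothesis this exponent is optimal up to logarithmic factors. In contrast, if the feasible set is known only through a separation oracle, every fixed ratio below 2 requires exponentially many oracle calls.

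**Keywords.** Robust Optimization, Ellipsoidal Uncertainty, Approximation Schemes, Matroid Intersection

## 1 Introduction

We consider min-max problems
$$\min_{x\in\mathcal X}\ \max_{\tilde c\in U}\ \tilde c^\top x,\qquad U=\{c+Q^{1/2}u \mid \|u\|\le 1\},$$
where $\mathcal X\subseteq\{0,1\}^n$ is non-empty, $c$ is a rational vector, and $Q$ is a rational positive semidefinite matrix. Evaluating the inner maximum gives
$$\mathrm{OPT}=\min_{x\in\mathcal X} f(x),\qquad f(x)=c^\top x+\sqrt{x^\top Qx}. \tag{P}$$
This is also the problem of minimizing the value-at-risk of normally distributed costs. As usual for approximation algorithms, we assume that costs cannot be negative:
$$U\subseteq\mathbb R^n_+,\quad\text{or equivalently}\quad \sqrt{Q_{ii}}\le c_i\ \text{ for all } i. \tag{N}$$
The off-diagonal entries of $Q$ may have either sign.

Problem (P) is NP-hard for shortest paths, spanning trees and assignments [7, 17]. Buchheim and De Santis [6] solve it by branch-and-bound, using a second-order cone relaxation and accessing the feasible set through a separation oracle. All their combinatorial test instances satisfy (N). Their work leads to two questions. What can be guaranteed in polynomial time when $Q$ is a general matrix? And is a separation oracle enough to obtain that guarantee?

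Approximation schemes are known for special matrices. If $Q$ is diagonal, an FPTAS for the underlying problem carries over to (P) [19]. If $Q$ has fixed rank, then $U$ can be approximated by a fixed number of scenarios, and the methods of [1, 20] apply. These take time exponential in the number of scenarios, and they are randomized for the assignment problem. For related ellipsoidal sets, Elbassioni [12] obtains black-box ratios that grow with the dimension. For general $Q$, condition (N) gives $c^\top x\le f(x)\le 2c^\top x$, so minimizing $c^\top x$ is a 2-approximation. This is a standard consequence of symmetry; compare [3]. We know of no earlier guarantee below 2 for general $Q$.

The relaxation does not give one. For two long parallel paths with perfectly opposed costs, its value is $\mathrm{OPT}/2$. Dependent rounding for matroid intersection [10] avoids this obstacle by giving up some elements, but then the result is no longer a path or an assignment.

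Our main result, Theorem 2, is a deterministic $(1+\varepsilon)$-approximation algorithm for (P) under (N), with running time $n^{\mathrm{poly}(1/\varepsilon)}$, whenever $\mathcal X$ is the set of common bases of two matroids. This includes spanning trees, assignments and arborescences.

It also includes $s$-$t$-paths. Delete the arcs entering $s$ or leaving $t$, and add a loop of cost zero at every other vertex. Require one outgoing arc at each vertex except $t$, and one incoming arc at each vertex except $s$. The solutions are the common bases of two partition matroids, and each consists of an $s$-$t$-path and some cycles. By (N), dropping the cycles does not increase $f$. An undirected edge is modeled by two arcs whose costs agree in every scenario.

For paths and for a single matroid, simpler arguments give the running time $n^{O(1/\varepsilon^2)}$, which we show to be essentially optimal. We also answer the second question: with a separation oracle alone, the ratio 2 cannot be improved in polynomial time.

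The scheme alternates local search and branching. We show that a local optimum is either nearly optimal or reveals a set of variables on which the unknown optimal solution is cheap and only weakly coupled to its remaining part. On such a set we can list polynomially many candidates, one of which can replace that part of the optimum. Fixing it makes a constant amount of progress.

Several ingredients are borrowed. The enumeration of gradients is Maurey's sampling argument [21]. Length-bounded alternating cycles were used for exact matching in [11], and local search on exchange cycles for submodular maximization in [9]. Choosing a radius with a small boundary is the region growing idea of [18]. Our candidate lists play the role of representative families [13], but need no linear representation of the matroids.

Section 2 smooths the objective, and Section 3 constructs the candidate lists. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 contains the faster schemes and Section 7 the lower bounds. Section 8 lists what remains open.

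## 2 Smoothed problem

We identify sets with their incidence vectors and write $w(A)=\sum_{i\in A}w_i$ and $\|d\|_c=\sum_i c_i|d_i|$. We assume that $n\ge2$ and that $1/\varepsilon\ge 4$ is an integer. Running times omit a factor polynomial in the encoding length.

Let $x^0$ minimize $c^\top x$ over $\mathcal X$. If $c(x^0)=0$, then $x^0$ is optimal for (P). Otherwise we scale $U$ so that $c(x^0)=1/2$. An optimal solution $x^*$ of (P) then satisfies
$$\tfrac12\le \mathrm{OPT}\le 1,\qquad c(x^*)\le 1 .$$
We work with the function
$$g(x)=(1+\varepsilon)\,c^\top x+\sqrt{\varepsilon^2+x^\top Qx}.$$

**Lemma 1.** *The function $g$ is convex, and for all $x,d\in\mathbb R^n$:*

- (a) $\varepsilon c\le\nabla g(x)\le(2+\varepsilon)c$. *In particular, $g$ is non-decreasing.*
- (b) $g(x+d)\le g(x)+\nabla g(x)^\top d+\|d\|_c^2/(2\varepsilon)$.
- (c) $|\nabla_i g(x+d)-\nabla_i g(x)|\le c_i\|Q^{1/2}d\|/\varepsilon$ *for all $i$.*
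- (d) *If $x\ge0$, then* $\max\{f(x),\nabla g(x)^\top x\}\le g(x)\le f(x)+\varepsilon c^\top x+\varepsilon\le 3c^\top x+\varepsilon$.

*Proof.* We have $g(x)=(1+\varepsilon)c^\top x+\varphi(Q^{1/2}x)$ with $\varphi(u)=\sqrt{\varepsilon^2+\|u\|^2}$. This function satisfies
$$\|\nabla\varphi\|\le1,\qquad 0\preceq\nabla^2\varphi\preceq I/\varepsilon,\qquad \nabla\varphi(u)^\top u\le\|u\|\le\varphi(u)\le\|u\|+\varepsilon.$$
By (N), column $i$ of $Q^{1/2}$ has norm at most $c_i$, so $\|Q^{1/2}d\|\le\|d\|_c$. All claims follow by the chain rule. ∎

Although the rank of $Q$ is unbounded, polynomially many vectors approximate all relevant gradients.

**Lemma 2.** *In time $n^{O(\varepsilon^{-6})}$ one can compute a set $\mathcal W$ of gradients of $g$ such that, for every $x\in\{0,1\}^n$ with $c(x)\le2$, some $w\in\mathcal W$ satisfies*
$$|w_i-\nabla_i g(x)|\le \varepsilon^2c_i/16\quad\text{for all } i. \tag{1}$$

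*Proof.* Let $N=1024\,\varepsilon^{-6}$, and let $\mathbf e_i$ denote the unit vectors. Let $\mathcal W$ consist of the gradients at all averages of $N$ vectors from $\{0\}\cup\{2\mathbf e_i/c_i\mid c_i>0\}$, with repetitions allowed.

Given $x$, let $Y$ equal $2\mathbf e_i/c_i$ with probability $c_ix_i/2$, and $0$ with the remaining probability. Columns of $Q^{1/2}$ with $c_i=0$ vanish, so $Q^{1/2}Y$ has mean $Q^{1/2}x$. Its norm is at most 2. The average $\bar Y$ of $N$ independent copies thus satisfies $\mathbb E\|Q^{1/2}(\bar Y-x)\|^2\le4/N$. Some outcome has $\|Q^{1/2}(\bar Y-x)\|\le\varepsilon^3/16$, and Lemma 1(c) applies. ∎

Set $\delta=\varepsilon^4/64$. An exchange can be judged by a linear function as soon as one of its two sides costs at most $\delta$.

**Lemma 3.** *Let $x,A,B\subseteq[n]$, and consider the vector $x'=x-A+B$.*

- (a) *If $w\in\mathcal W$ satisfies (1), $c(A)\le\delta$ and $w(B)\le w(A)$, then $g(x')\le g(x)+\varepsilon c(A)$.*
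- (b) *If $w=\nabla g(x)$, $c(B)\le\delta$, $0<\gamma\le\delta$ and $w(B)+\varepsilon c(B)+\gamma\le w(A)$, then $g(x')\le g(x)-\gamma/2$.*

*Proof.* (a) Let $a=c(A)$. Lemma 1(a) gives $\varepsilon c(B)\le w(B)\le w(A)\le3a$, so $\|B-A\|_c\le4a/\varepsilon$. By (1) and Lemma 1(b),
$$g(x')-g(x)\le\frac{\varepsilon^2}{16}\cdot\frac{4a}{\varepsilon}+\frac{8a^2}{\varepsilon^3}\le\frac{\varepsilon a}{4}+\frac{\varepsilon a}{8}.$$

(b) Let $b=c(B)$. Choose $\lambda\in(0,1]$ with $\lambda w(A)=w(B)+\varepsilon b+\gamma$, and put $d=B-\lambda A$. Then $\varepsilon\lambda c(A)\le3b+\gamma$, so $\|d\|_c\le4(b+\gamma)/\varepsilon$. Since $x'\le x+d$ and $b+\gamma\le2\delta$, Lemma 1(a) and (b) give
$$g(x')-g(x)\le-\varepsilon b-\gamma+\frac{8(b+\gamma)^2}{\varepsilon^3}\le-\varepsilon b-\gamma+\frac{\varepsilon(b+\gamma)}{4}\le-\frac\gamma2 .\qquad∎$$

## 3 Solving the Completion Subproblem

Let $M_1,M_2$ be matroids on $E\subseteq[n]$ with rank functions $r_1,r_2$, given by independence oracles. We use three classical facts.

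- **(F1)** A common base of minimum weight can be found in polynomial time, if a common base exists. Weights are only added, subtracted and compared [15].
- **(F2)** If $B$ is a common base of minimum $w$-weight, then $w=w^1+w^2$, where $B$ is a base of minimum $w^i$-weight in $M_i$ for $i=1,2$ [15].
- **(F3)** For bases $y,z$ of a matroid, there is a bijection $\pi:y\setminus z\to z\setminus y$ such that $y-e+\pi(e)$ is a base for every $e\in y\setminus z$ [4].

For a common base $z$ and a set $X\subseteq E$, consider the problem
$$\min\{w(B)\mid B\subseteq X,\ (z\setminus X)\cup B\text{ is a common base}\}. \tag{C}$$
We will have to solve (C) without knowing $z$.

Let $L_1,L_2\subseteq E\setminus X$, and let $q\ge1$ be an integer. We call $(X,L_1,L_2)$ a *$q$-cell for $z$* if
$$r_i(L_i)\le|z\cap L_i|+q\quad\text{and}\quad r_i(L_i\cup X)\le|z\cap(L_i\cup X)|+q\qquad(i=1,2).$$
A given triple may be a $q$-cell for exponentially many $z$. Nevertheless, one short list serves all of them.

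**Theorem 1.** *Given $(X,L_1,L_2)$, $q$ and $w$, one can compute in time $n^{O(q)}$ a list of subsets of $X$ that contains an optimal solution of (C) for every common base $z$ for which $(X,L_1,L_2)$ is a $q$-cell.*

*Proof.* Add $\xi2^{-j}$ to each $w_j$, with $\xi>0$ so small that all subsets get different weights and all strict inequalities between subsets are preserved. Algorithmically this is lexicographic tie-breaking, which takes $n$ further calls of (F1).

Let $K_i=(M_i/L_i)|X$. Enumerate all $F\subseteq X$ with $|F|\le4q$ and all $F_0,F_1,F_2\subseteq F$. For each choice, find the set $I\subseteq X\setminus F$ of minimum weight such that
$$I\cup F_1\text{ is a base of }K_1\quad\text{and}\quad I\cup F_2\text{ is a base of }K_2. \tag{2}$$
This is a common base problem in two minors. If $I$ exists, put $I\cup F_0$ on the list.

Now fix $z$, and let $B$ be optimal for (C). It is the common base of minimum weight of the matroids $N_i=(M_i/(z\setminus X))|X$. Split $w=w^1+w^2$ on $X$ according to (F2).

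For $i=1,2$, order $X$ by non-decreasing $w^i$, placing elements of $B$ first in case of ties. For $Z\subseteq E\setminus X$, let $G_i(Z)$ consist of those $e\in X$ that are not spanned in $M_i$ by $Z$ and the predecessors of $e$. This is the greedy base of $(M_i/Z)|X$. It has size $r_i(Z\cup X)-r_i(Z)$, and it can only lose elements when $Z$ grows.

Since $B$ has minimum $w^i$-weight in $N_i$ and wins all ties, we have $B=G_i(z\setminus X)$. The set $B_i=G_i(L_i)$ is a base of minimum $w^i$-weight in $K_i$. Both $B$ and $B_i$ are contained in $G_i(z\cap L_i)$. By the definition of a $q$-cell,
$$|G_i(z\cap L_i)|\le r_i(L_i\cup X)-|z\cap L_i|\le\min\{|B|,|B_i|\}+q .$$
Hence $|B\triangle B_i|\le2q$.

Consider the choice $F=(B\triangle B_1)\cup(B\triangle B_2)$, $F_0=B\cap F$ and $F_i=B_i\cap F$. The set $B\setminus F$ equals both $B_1\setminus F$ and $B_2\setminus F$, so it satisfies (2). Among the sets satisfying (2), it minimizes both $w^1$ and $w^2$, and hence $w$. The minimizer is unique, so $I=B\setminus F$ and $B$ is on the list. ∎

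## 4 The Branching Method `EllFix`

From now on, $\mathcal X$ is the set of common bases of two matroids on $[n]$. Besides $\delta=\varepsilon^4/64$, we use the parameters
$$m=\frac{20}{\varepsilon},\quad \eta=\frac{\delta^2}{24m},\quad \sigma=\frac{\delta\eta}{2},\quad p=\frac1{m\eta},\quad q=\frac p\eta,\quad \gamma=\frac\eta n .$$
The numbers $m$, $p$, $q$ and $1/\sigma$ are integers depending only on $\varepsilon$.

A *node* of the search tree is a pair $(J,E)$ of disjoint sets. The variables in $J$ are fixed to one, those in $E$ are free, and all others are fixed to zero. A node is discarded unless some $y\subseteq E$ satisfies $J\cup y\in\mathcal X$ and $c(J\cup y)\le2$. This is tested by (F1).

At a surviving node, $M_1$ and $M_2$ denote the matroids obtained by contracting $J$ and restricting to $E$. Their common bases are exactly the sets $y\subseteq E$ with $J\cup y\in\mathcal X$.

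**Algorithm 1: `EllFix`**

1. Start with the root $(\emptyset,[n])$ at depth 0.
2. At every surviving node $(J,E)$, compute $y$ by the local step (Algorithm 2) and record $J\cup y$.
3. If the node has depth less than $1/\sigma$, create its children by the branching step (Algorithm 3).
4. When all nodes have been processed, return the recorded solution with the smallest value of $f$.

Both steps use the *exchange graph* $D_y$ of a common base $y$. Its vertex set is $E$. For $e\in y$ and $v\in E\setminus y$, it has an arc $e\to v$ if $y-e+v$ is a base of $M_1$, and an arc $v\to e$ if $y-e+v$ is a base of $M_2$.

With $w=\nabla g(J\cup y)$, we give each vertex a *length* $\ell$ and a *weight* $\omega$:
$$\ell_e=0,\quad \omega_e=-w_e\quad(e\in y),\qquad\qquad \ell_v=c_v,\quad \omega_v=w_v+\varepsilon c_v+\gamma\quad(v\notin y).$$
The length and weight of a walk are summed over its vertices, with multiplicity. In a closed walk, the final return to the start is not counted.

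**Algorithm 2: Local step**

1. Let $y$ be a common base minimizing $c(y)$.
2. Search $D_y$ for a closed walk of negative weight that has at most $n$ vertices and satisfies $\sum_v\lceil2n\ell_v/\delta\rceil\le2n$. If there is none, return $y$.
3. Let $V$ be the vertex set of this walk. Let $\hat w$ equal $w$ on $y$ and $\omega$ on $E\setminus y$. Replace $y$ by a common base $y'\subseteq y\cup V$ of minimum $\hat w$-weight, update $w$, and go to 2.

The search in line 2 is a dynamic program. Its states are the start vertex, the current vertex, the number of vertices and the rounded length.

For the branching step, let $\operatorname{dist}(u,v)$ be the minimum length of a path from $u$ to $v$ in $D_y$, including both ends. The *ball* with center $u$ and radius $\rho$, and its *rim*, are
$$S(u,\rho)=\{v\mid\operatorname{dist}(u,v)\le\rho\},\qquad R(u,\rho)=\{v\mid\operatorname{dist}(u,v)-\ell_v\le\rho<\operatorname{dist}(u,v)\}.$$
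Every arc leaving a ball ends in its rim. For each center, at most $2n+1$ different pairs of ball and rim occur.

Take a sequence of $k\le p$ balls $S_1,\dots,S_k$ with rims $R_1,\dots,R_k$, and put $R=\bigcup_jR_j$ and $E'=E\setminus R$. The *signature* of $v\in E'$ is the vector in $\{0,1\}^k$ indicating which balls contain $v$. The classes of vertices with equal signature are called *atoms*. We sort them by lexicographically decreasing signature.

A *prefix* is the union of an initial sequence of atoms, possibly empty. No entry of the signature can decrease along an arc inside $E'$. Therefore no arc leads from a prefix $S$ to $E'\setminus S$. For any two prefixes $S\subseteq T$, we call
$$(X,L_1,L_2)=(T\setminus S,\ E'\setminus T,\ S)$$
a *candidate* of the sequence. Thus $X$ ranges over all unions of consecutive atoms.

**Algorithm 3: Branching step**

1. For every $X\subseteq E$ with $|X|\le q$, create the child $(J\cup X,E\setminus X)$.
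2. For every sequence of at most $p$ balls with their rims, every candidate $(X,L_1,L_2)$ of it, and every vector in $\mathcal W$, compute the list of Theorem 1. For every $B$ on the list, create the child $(J\cup B,E\setminus X)$.

## 5 Analysis of the Algorithm

### 5.1 Approximation guarantee

**Lemma 4.** *The local step stops after at most $14/\gamma$ replacements. Its output $y$ satisfies $g(J\cup y)\le7$, and every closed walk in $D_y$ of length at most $\delta/2$ has non-negative weight.*

*Proof.* Suppose that line 2 finds a walk. Its length is at most $\delta$, so $c(V\setminus y)\le\delta$.

We claim that $\hat w(y')<\hat w(y)$. Otherwise (F2), applied within $y\cup V$, gives $\hat w=w^1+w^2$ with $w^1_v-w^1_e\ge0$ on all arcs $e\to v$ and $w^2_v-w^2_e\ge0$ on all arcs $v\to e$ of the walk. The two types of arcs alternate, so these differences add up to the weight of the walk. That weight is negative, a contradiction.

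Lemma 3(b) therefore applies to $A=y\setminus y'$ and $B=y'\setminus y\ne\emptyset$, and $g(J\cup y)$ drops by at least $\gamma/2$. Initially $c(J\cup y)\le2$, so $g(J\cup y)\le7$ by Lemma 1(d). This proves the first two claims.

Finally, a negative closed walk of length at most $\delta/2$ contains a negative simple cycle of length at most $\delta/2$. Its rounded length is at most $2n$, so line 2 would not have stopped. ∎

**Lemma 5.** *If a common base $z$ satisfies $|z\cap R|\le q$ for a sequence of balls, then all candidates of this sequence are $q$-cells for $z$.*

*Proof.* Let $S$ be a prefix. Rims contain no vertices of length zero, so $y\subseteq E'$.

For $v\in S\setminus y$, the circuit of $M_2$ in $y+v$ consists of $v$ and its out-neighbors, and these lie in $S$. Hence $r_2(S)=|y\cap S|$. For $v\in E'\setminus(S\cup y)$, the circuit of $M_1$ in $y+v$ consists of $v$ and its in-neighbors, and these lie in $E'\setminus S$. Hence $r_1(E'\setminus S)=|y\setminus S|$. As $|y|=|z|$, we get
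$$\big(r_1(E'\setminus S)-|z\cap(E'\setminus S)|\big)+\big(r_2(S)-|z\cap S|\big)=|z\cap R|\le q .$$
Both terms are non-negative, so each is at most $q$. Applying this to the two prefixes of a candidate gives the four required inequalities. ∎

The next statement is the core of the analysis. If branching cannot make progress towards $z$, then the long cycles between $y$ and $z$ can be rewired into short ones, which the local step has already examined.

**Proposition 1.** *Let $y$ be the output of the local step at $(J,E)$, and let $z$ be a common base at this node with $c(z)\le1$. Then one of the following holds:*

- (i) *some $X\subseteq z$ has $|X|\le q$ and $c(X)\ge\sigma$;*
- (ii) *some candidate $(X,L_1,L_2)$ is a $q$-cell for $z$ with $\sigma\le c(z\cap X)\le\delta$;*
- (iii) $g(J\cup y)\le g(J\cup z)+3\varepsilon$.

*Proof.* Assume that (i) and (ii) fail. In particular, every element of $z$ costs less than $\sigma\le\eta$. Let $w=\nabla g(J\cup y)$. Applying (F3) to both matroids partitions $y\triangle z$ into vertex-disjoint cycles of $D_y$. Their total length is at most 1. Call such a cycle *long* if its length exceeds $\delta/2$. The other cycles have non-negative weight by Lemma 4.

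*Step 1: windows.* Cut each long cycle greedily into consecutive paths, called *blocks*, of length between $\eta$ and $3\eta$. Each long cycle has at least $\delta/(6\eta)\ge2m$ blocks. Divide them into at least two *groups*, each consisting of between $m$ and $2m-1$ consecutive blocks.

In each group choose a block $W$ minimizing $w(y\cap W)$, and call it a *window*. Let $W_1,\dots,W_k$ be all the windows. Every group has length at least $m\eta$, so $k\le p$. By Lemma 1(d) and Lemma 4,
$$\sum_jw(y\cap W_j)\le\frac{w(y)}m\le\frac7m. \tag{3}$$

*Step 2: balls.* Let $u_j$ be the first vertex of $W_j$. If $\rho$ is uniform in $[3\eta,4\eta]$, a vertex $v$ lies in $R(u_j,\rho)$ with probability at most $\ell_v/\eta$. We can therefore choose $\rho_j\in[3\eta,4\eta]$ with $|z\cap R(u_j,\rho_j)|\le1/\eta$.

The ball $S_j=S(u_j,\rho_j)$ contains $W_j$. For the sequence $S_1,\dots,S_k$ we have $|z\cap R|\le p/\eta=q$. Its candidates are thus $q$-cells for $z$ by Lemma 5. Moreover, $c(z\cap R)<\sigma$ because (i) fails.

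*Step 3: heavy atoms.* Call $c(z\cap X)$ the *mass* of a set $X$. Since (ii) fails, no union of consecutive atoms has mass in $[\sigma,\delta]$. Call an atom *heavy* if its mass exceeds $\delta$. There are at most $1/\delta$ heavy atoms, and every other atom has mass less than $\sigma$.

A run of consecutive non-heavy atoms also has mass less than $\sigma$. Otherwise an initial part of it would have mass in $[\sigma,2\sigma)\subseteq[\sigma,\delta]$. There are at most $1/\delta+1$ maximal runs. Including $R$, the mass outside the heavy atoms is therefore less than $(1/\delta+2)\sigma\le\eta$.

Each window has mass at least $\eta$. Hence $W_j$ contains a vertex $v_j$ that belongs to a heavy atom $H_j$. Since $v_j\in S_j$, and all vertices of an atom have the same signature,
$$H_j\subseteq S_j. \tag{4}$$

*Step 4: rewiring.* Let $j^+$ be the index of the window following $W_j$ on its cycle. Let $P_j$ be the path along this cycle from $v_j$ to the predecessor of $u_{j^+}$. It lies within two groups, so its length is at most $2(2m-1)\cdot3\eta=12m\eta-6\eta$.

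Form an auxiliary digraph on the heavy atoms, with one arc from $H_j$ to $H_{j^+}$ for each $j$. Loops and parallel arcs are allowed. As $j\mapsto j^+$ is a permutation, in-degrees equal out-degrees. The arcs thus decompose into simple cycles, each with at most $1/\delta$ arcs.

Suppose that arc $i$ follows arc $j$ on one of these cycles. Then $v_i\in H_i=H_{j^+}\subseteq S_{j^+}$ by (4). So $D_y$ contains a simple path from $u_{j^+}$ to $v_i$ of length at most $4\eta$. Let $C_j$ be this path without its last vertex; it may be empty. Since $\omega_v\le3\ell_v+\gamma$ for all $v$, we have
$$\omega(C_j)\le12\eta+n\gamma=13\eta .$$
Concatenating $P_j,C_j,P_i,C_i,\dots$ along an auxiliary cycle gives a closed walk in $D_y$ of length at most $12m\eta/\delta=\delta/2$. By Lemma 4 its weight is non-negative. Summing over all auxiliary cycles, we obtain
$$\sum_j\omega(P_j)\ge-13\eta p=-\frac{13}m. \tag{5}$$

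*Step 5: comparison.* The paths $P_j$ are disjoint, and all other vertices of long cycles lie in windows. Only vertices of $y$ can have negative weight. Thus (3) and (5) give $\omega(y\triangle z)\ge-20/m=-\varepsilon$. On the other hand,
$$\omega(y\triangle z)\le w(z)-w(y)+\varepsilon c(z)+n\gamma\le w(z)-w(y)+2\varepsilon .$$
By convexity, $g(J\cup z)-g(J\cup y)\ge w(z)-w(y)\ge-3\varepsilon$, which is (iii). ∎

**Proposition 2.** *Algorithm `EllFix` returns $x\in\mathcal X$ with $f(x)\le(1+12\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Call a node $(J,E)$ of depth $k$ *good* if some $z\subseteq E$ with $J\cup z\in\mathcal X$ satisfies
$$c(z)\le1-k\sigma\qquad\text{and}\qquad g(J\cup z)+\varepsilon c(z)\le\mathrm{OPT}+3\varepsilon .$$
By Lemma 1(d), the root is good with $z=x^*$. A good node has $c(J\cup z)\le2$, so it is not discarded.

Take a good node of maximum depth $k$ and apply Proposition 1. In cases (i) and (ii) we have $c(z)\ge\sigma$. Hence $k<1/\sigma$, and the branching step is performed.

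In case (i), the child $(J\cup X,E\setminus X)$ is good, as witnessed by $z\setminus X$.

In case (ii), choose $w\in\mathcal W$ satisfying (1) for $x=J\cup z$. By Theorem 1, there is a child $(J\cup B,E\setminus X)$ such that $J\cup B\cup(z\setminus X)\in\mathcal X$ and $w(B)\le w(z\cap X)$. Lemma 3(a) gives
$$g\big(J\cup B\cup(z\setminus X)\big)+\varepsilon c(z\setminus X)\le g(J\cup z)+\varepsilon c(z).$$
So this child is good, again witnessed by $z\setminus X$.

Both cases contradict the maximality of $k$, so (iii) holds. The solution recorded at this node satisfies $f(J\cup y)\le g(J\cup y)\le\mathrm{OPT}+6\varepsilon$. The claim follows from $\mathrm{OPT}\ge1/2$. ∎

### 5.2 Running time

Each node has $n^{O(p+q+\varepsilon^{-6})}=n^{O(q)}$ children and is processed within the same bound. The depth is at most $1/\sigma$. Since $q=O(\varepsilon^{-17})$ and $1/\sigma=O(\varepsilon^{-13})$, the total time is $n^{O(\varepsilon^{-30})}$.

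Square roots cause no difficulty. All entries of one gradient have the form $a+b\sqrt\theta$ with rational $a,b$ and the same rational $\theta$. They can be added and compared exactly in polynomial time. Two values of $f$, or of $g$, are compared by squaring twice.

Running the algorithm with accuracy $1/\lceil12/\varepsilon\rceil$ gives our main result.

**Theorem 2.** *Let $\mathcal X$ be the set of common bases of two matroids given by independence oracles, and let $U\subseteq\mathbb R^n_+$ be any ellipsoid with rational data. For every $\varepsilon\in(0,1)$, a solution $x\in\mathcal X$ with $f(x)\le(1+\varepsilon)\,\mathrm{OPT}$ can be computed deterministically in time $n^{O(\varepsilon^{-30})}$. In particular, the robust shortest path, spanning tree, assignment and arborescence problems admit polynomial time approximation schemes under (N).*

## 6 Faster Schemes for Spanning Trees and Shortest Paths

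For these two problems, one round of enumeration already makes all necessary exchanges short.

**Theorem 3.** *If (N) holds and $\mathcal X$ consists of the bases of one matroid, or of the $s$-$t$-paths of a graph, then a $(1+\varepsilon)$-approximation of (P) can be computed in time $n^{O(1/\varepsilon^2)}$.*

*Proof.* By Lemma 1(d), it suffices to find $x\in\mathcal X$ with $g(x)\le g(x^*)+O(\varepsilon)$.

*Matroids.* Enumerate the at most $\varepsilon^{-2}$ elements of $x^*$ that cost more than $\varepsilon^2$. Fix them to one, and fix all other elements of cost more than $\varepsilon^2$ to zero. Start from a cheapest base $x$ respecting these values, and discard the guess if there is none with $c(x)\le1$. Exchange single free elements as long as this decreases $g$ by at least $\varepsilon/n$. Throughout, $c(x)\le g(x)\le4$, so there are at most $4n/\varepsilon$ exchanges.

For the correct guess, let $w=\nabla g(x)$ at termination, and take $\pi:x\setminus x^*\to x^*\setminus x$ from (F3). By Lemma 1(b),
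$$-\varepsilon/n\le w_{\pi(e)}-w_e+\varepsilon\,(c_e+c_{\pi(e)})\qquad\text{for all } e\in x\setminus x^* .$$
Summation and convexity give $g(x^*)-g(x)\ge w(x^*)-w(x)\ge-6\varepsilon$.

*Paths.* Traverse $x^*$, taking alternately a maximal, possibly empty, subpath of cost at most $\varepsilon^2$ and a single arc. This yields at most $2\varepsilon^{-2}$ subpaths. Enumerate the sequence of single arcs, of total cost at most 1. It determines the ends of the subpaths.

Let $\mathcal P_j$ be the set of paths between the ends of the $j$-th subpath that satisfy $\sum_e\lceil nc_e/\varepsilon^2\rceil\le2n$. It contains that subpath, and each of its members costs at most $2\varepsilon^2$. Non-negative linear functions can be minimized over $\mathcal P_j$ by dynamic programming. Guesses with an empty $\mathcal P_j$ are discarded.

Choose any $x^j\in\mathcal P_j$, and let $x$ be the sum of these vectors and the single arcs. While some $P\in\mathcal P_j$ has $\nabla g(x)^\top(P-x^j)\le-9\varepsilon^3$, replace $x^j$ by $P$. By Lemma 1(b), each replacement decreases $g$ by at least $\varepsilon^3$. Since $c^\top x\le5$, there are $O(\varepsilon^{-3})$ replacements.

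For the correct guess, convexity gives $g(x^*)-g(x)\ge-18\varepsilon$ at termination. The vector $x$ describes an $s$-$t$-walk. As $g$ is non-decreasing, any $s$-$t$-path contained in it is at least as good. ∎

## 7 Lower Bounds

The matrices constructed below are singular, but this is inessential. Replacing $(c,Q)$ by $(c+\xi\mathbf 1,\,Q+\xi^2I)$ preserves (N) and changes $f$ by at most $2n\xi$.

### 7.1 Dependence on the accuracy

We use the following theorem of Bafna, Karthik and Minzer [2]. Consider binary constraint satisfaction instances with $k$ variables, $O(k)$ constraints and alphabet size $N$. Under the Exponential Time Hypothesis (ETH) [16], there is a constant $C_0$ such that no algorithm with running time $N^{k/\log^{C_0}k}$ distinguishes satisfiable instances from those in which at most half of the constraints can be satisfied.

**Theorem 4.** *Under ETH, there is a constant $C$ such that (P) with (N) has no approximation scheme running in time $n^{\varepsilon^{-2}/\log^C(1/\varepsilon)}$ for all small $\varepsilon$. This holds for shortest paths, for spanning trees and for assignments.*

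*Proof.* Take an instance with $\mu=O(k)$ constraints, each of which has a satisfying pair of values. We create groups of elements, and give each element a cost and a vector. The coordinates are triples $(e,v,a)$, where $e$ is a constraint, $v$ is one of its two variables, and $a$ is a value.

- A variable $v$ has one element for each value $a$, with cost $\deg v$ and vector $-\sum_{e\ni v}\mathbf e_{(e,v,a)}$.
- A constraint $e$ on $u,v$ has one element for each satisfying pair $(a,b)$, with cost 2 and vector $\mathbf e_{(e,u,a)}+\mathbf e_{(e,v,b)}$.

Let $Q$ be the Gram matrix of these vectors. Then (N) holds. A solution selects one element from each group, so it has $c^\top x=4\mu$. Moreover, $x^\top Qx$ is twice the number of incident pairs $(e,v)$ whose selections disagree on the value of $v$.

A satisfiable instance thus has $\mathrm{OPT}=4\mu$. If every assignment violates at least half of the constraints, then $\mathrm{OPT}\ge4\mu+\sqrt\mu$. An accuracy $\varepsilon=\Theta(k^{-1/2})$ separates the two cases.

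Selecting one element per group is both a shortest path and a spanning tree problem in a chain of bundles of parallel edges. For assignments, represent a group of size $h$ by a copy of $K_{h,h}$ in which only the edges at one vertex have non-zero data. In all cases $n=(kN)^{O(1)}$, so the claim follows with $C=C_0+2$. ∎

### 7.2 Separation oracles

Oracle lower bounds for solving robust problems exactly were given by Buchheim [5]; oracle-based exact algorithms are developed in [6, 8]. The following bound shows that Theorem 2 must use the combinatorial structure of $\mathcal X$.

**Theorem 5.** *Fix $\beta\in(0,1)$. Suppose that a randomized algorithm accesses $\operatorname{conv}\mathcal X$ only through separation and linear optimization oracles, and returns a $(2-\beta)$-approximation of (P) with probability at least $2/3$. Then it needs $2^{\Omega(\beta^2n)}$ oracle calls, even if (N) holds and $Q$ has rank one.*

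*Proof.* Let $n=2k$. Every solution will select one element from each of $k$ pairs, and we encode it by $s\in\{\pm1\}^k$. Let $c=\mathbf 1$ and $Q=aa^\top$, where $a$ has the entries $+1$ and $-1$ on each pair. Then $f(s)=k+|\sum_is_i|$. For large $k$ and $h=\lfloor\beta k/4\rfloor$, put
$$\mathcal X_0=\{s\mid |\textstyle\sum_is_i|\ge k-2h\},\qquad\mathcal X=\mathcal X_0\cup\{s^*\},$$
where $s^*$ is uniformly random. With $\theta=e^{-h^2/(8k)}$, we claim that every fixed $b\in\mathbb R^k$ satisfies
$$\Pr\Big[b^\top s^*>\max_{s\in\mathcal X_0}b^\top s\Big]\le2\theta. \tag{6}$$

Let $T$ index the $h$ largest values $|b_i|$, and let $\tau$ be the smallest of them. Taking the signs of $b$ on $T$ and a suitable constant sign elsewhere shows that the maximum in (6) is at least $\sum_{i\in T}|b_i|$. By Hoeffding's inequality, each of the following events fails with probability at most $\theta$:

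- $s^*$ disagrees with the sign of $b$ in at least $h/4$ positions of $T$;
- $\sum_{i\notin T}b_is^*_i\le\tau h/2$.

Together they imply $b^\top s^*\le\sum_{i\in T}|b_i|$, which proves (6).

Fix oracles for $\operatorname{conv}\mathcal X_0$, and let the oracles for $\operatorname{conv}\mathcal X$ give the same answer whenever it is correct. Such an answer is incorrect only if $s^*$ violates the returned inequality or beats the returned optimum.

Run the algorithm for at most $N$ calls with the oracles for $\operatorname{conv}\mathcal X_0$. This run is independent of $s^*$. By (6) and Hoeffding's inequality, with probability at least $1-(2N+3)\theta$ it coincides with the run on $\mathcal X$, it does not output $s^*$, and $|\sum_is_i^*|\le h$. In that event, any feasible output has ratio at least $(2k-2h)/(k+h)>2-\beta$. Hence $(2N+3)\theta\ge2/3$. ∎

### 7.3 Negative scenarios

For directed paths, condition (N) cannot be weakened by any constant factor.

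**Proposition 3.** *Let $\kappa>1$ be rational. If (N) is relaxed to $\sqrt{Q_{ii}}\le\kappa c_i$, then approximating (P) over simple directed $s$-$t$-paths within a factor below $(1+\kappa)/2$ is NP-hard.*

*Proof.* It is NP-complete to decide whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [14]. Add a new vertex $s$ and arcs $e=(s,s_1)$ and $e'=(t_1,s_2)$, and set $t=t_2$. Give these two arcs cost 1 and all others cost 0. Let $Q=aa^\top$ with $a=\kappa(\mathbf e_e-\mathbf e_{e'})$. A simple $s$-$t$-path has value 2 if it uses $e'$, and value $1+\kappa$ otherwise. A path of the first kind exists exactly when the two disjoint paths do. ∎

## 8 Conclusions

Under non-negative costs, arbitrary correlations do not prevent an approximation scheme for robust matroid intersection, and hence for robust paths, trees and assignments. A separation oracle alone does not even allow an improvement on the solution for the center of the ellipsoid.

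Our general scheme settles a complexity question and is not meant for practical use. The exponent of $n$ is determined up to logarithmic factors for paths and trees. For assignments we only place it between roughly $\varepsilon^{-2}$ and $\varepsilon^{-30}$. We also leave open whether Theorem 2 extends to perfect matchings in non-bipartite graphs.
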